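# Uniform Consistency of Multi-Layer Node Embeddings and Rankings without Rank or Spectral Gap Assumptions

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

The node2vec2rank (n2v2r) method compares $K$ weighted graphs on $n$ nodes by measuring how far each node moves in their unfolded adjacency spectral embedding (UASE). Its guarantee requires the embedding dimension $d$ to equal the rank of the mean matrix, and every non-zero singular value to be of order $n$. We remove both requirements. For an arbitrary mean matrix, we bound the error at every node, simultaneously over embedding dimensions, by a truncation term plus a noise term. Dimensions above the noise level need only $p>4$ moments of the edge weights. The remaining dimensions need a condition on the edge variances. It holds for dense block models and whenever the ratio of the largest to the smallest variance stays below $1+\sqrt K$, a constant that cannot be increased. For a broad class of mean matrices, including kernels of infinite rank, and for $p>8$, we deduce that UASE is uniformly consistent if and only if the first discarded singular value of the mean is $o(n)$ and $d=o(\sqrt n)$. This yields a guarantee for the aggregated ranking that n2v2r reports.

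## 2 Introduction

Networks measured under different conditions are often compared in order to find the nodes whose connections have changed. Mandros et al. do this by embedding all graphs jointly with UASE and ranking nodes by displacement. Their main theorem states that the embedding is uniformly consistent under three assumptions: the unfolded mean matrix has rank exactly $d$, its non-zero singular values are $\Omega(n)$, and the weights have sub-exponential tails. It builds on results for binary multi-layer graphs (Jones and Rubin-Delanchy, 2020; Gallagher et al., 2021) and for one weighted graph (Gallagher et al., 2023).

These assumptions exclude three natural situations. First, n2v2r aggregates rankings over the dimensions $4,6,\dots,24$, and at most one of them can equal the rank. Second, most latent position kernels have infinite rank. Third, the assumptions fail when few nodes change. If one node switches community in a full-rank block model with $r$ communities, the unfolded mean matrix has rank $r+1$ and its last singular value is $O(\sqrt n)$. No choice of $d$ is then covered.

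General row-wise perturbation theory does not close these gaps. The bounds of Abbe et al. (2020), Cai et al. (2021) and Liu et al. (2026) concern singular values that are separated from the rest of the spectrum and lie above the noise. The same is true of the infinite-rank results of Tang and Cape (2025). The closest work is that of Taing and Levin (2026), who prove uniform consistency for a single graph embedded above its rank $r$. They assume low rank, well-separated signal eigenvalues and equal edge variances. For fixed $r$, their error is $\sqrt{d-r}\,n^{-1/4}$ multiplied by at least $\log^5 n$.

Unequal variances are treated by local laws for Wigner-type and Gram matrices (Ajanki et al., 2017; Alt et al., 2017). These concern centered matrices and, at the spectral edge, rely on control of the resolvent at every index. Such control is unavailable here. In the block model above, the coordinate vector of the switching node lies in the column space of the mean matrix, so a left singular vector concentrates on that node. Since the graphs are undirected, that node's row also shares its noise with the columns we wish to embed.

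In this manuscript, we prove a node-wise error bound for UASE with no condition on rank, spectral gaps or left singular vectors. We then determine the range of consistent dimensions, derive a guarantee for the consensus ranking, and show that the constant in our variance condition is optimal.

## 3 Results

### 3.1 Embedding an Arbitrary Mean Matrix

Fix $K\ge2$. Let $A=(A^{(1)}|\cdots|A^{(K)})\in\mathbb R^{n\times Kn}$ be the unfolded adjacency matrix and $P=(P^{(1)}|\cdots|P^{(K)})$ its mean. Columns are indexed by pairs $\nu=(k,i)$. Write
$$P=U\Sigma V^\top,\qquad A=\hat U\hat\Sigma\hat V^\top,\qquad U,\hat U\in\mathbb O(n).$$
The singular values of $P$ are $\sigma_1\ge\dots\ge\sigma_n$, with right singular vectors $v_m$, and we set $\sigma_{n+1}=0$.

The latent representation $Y_\nu=Y_i^{(k)}$ is row $\nu$ of $Y=V\Sigma^{1/2}$, without truncation. The $d$-dimensional UASE $\hat Y(d)$ keeps the first $d$ columns of $\hat V\hat\Sigma^{1/2}$ and sets the others to zero. Our bound involves two quantities,
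$$\mathrm{tail}_\nu(u)^2=\sum_{m:\,\sigma_m\le u}\sigma_mv_m(\nu)^2,\qquad d_*=n\max_\nu\sum_m\min\Big(1,\frac{\sigma_m^2}{n}\Big)v_m(\nu)^2. \tag{1}$$
The first measures the part of $Y_\nu$ carried by singular values at most $u$. The second is an effective dimension. It is a version of the maximal ridge leverage score of Bach (2013) and Alaoui and Mahoney (2015), taken at the noise level.

The assumptions and all proofs are given in Methods. Assumption 1 asks for $p>4$ bounded moments, and we put $T=n^{2/p}\log n$. For sub-exponential weights one may take $T\asymp\log n$. Assumption 2 concerns only the variances.

**Theorem 1** (Node-wise error of UASE)**.** *Under Assumption 1, there are constants $C_0,C$ such that, with high probability, the orthogonal matrix $W=U^\top\hat U$ satisfies*
$$\big\|\hat Y_\nu(d)-Y_\nu W\big\|\le C\,\mathrm{tail}_\nu\big(4\sigma_{d+1}+C_0\sqrt n\big)+C\sqrt{\frac{d+d_*+T^2\log^4n}{\sigma_d+\sqrt n}} \tag{2}$$
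*for all $\nu$ and all $d$ with $\sigma_d\ge C_0\sqrt n$. If Assumption 2 also holds, then (2) holds for all $\nu$ and all $d\in[n]$.*

The first statement contains the main theorem of Mandros et al. If $P$ has rank $d$ and $\sigma_d=\Omega(n)$, the tail term vanishes. Also $d_*=O(1)$, because $\sum_m\sigma_m^2v_m(\nu)^2=O(n)$. By Wedin's theorem, the leading $d\times d$ block of $W$ is within $O(1/n)$ of an orthogonal matrix. The error is therefore $O(Tn^{-1/2}\log^2n)$, which tends to zero for every $p>4$.

### 3.2 The Range of Consistent Dimensions

Define the uniform error
$$\Delta_d=\min_{W\in\mathbb O(n)}\max_\nu\|\hat Y_\nu(d)-Y_\nu W\|.$$
We call the sequence of mean matrices *tight* if
$$\mathcal M_P(u):=\max_\nu\sum_m\min(\sigma_m,u)\,v_m(\nu)^2\to0\quad\text{whenever }u=o(n). \tag{3}$$
Tightness says that no node has an appreciable part of its representation on singular values of order $o(n)$. The assumptions of Mandros et al. imply it, since they give $\mathcal M_P(u)=O(u/n)$. It can also be checked one graph at a time, however the nodes move between graphs.

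**Proposition 1** (Tightness)**.** *We have $\mathcal M_P\le2\max_k\mathcal M_{P^{(k)}}$. Under Assumption 1, $P$ is tight if each $P^{(k)}$ is of one of the following kinds:*

1. *its non-zero singular values are $\Omega(n)$;*
2. *it is a block model mean with communities of size $\Omega(n)$;*
3. *it comes from a fixed continuous positive semidefinite kernel, evaluated at i.i.d. positions in a compact metric space. In this case tightness holds almost surely.*

**Theorem 2** (Consistent dimensions)**.** *Let Assumptions 1 and 2 hold.*

*(a) If $d_*=o(n)$, then with high probability, for all $d\in[n]$,*
$$\Delta_d^2\ge\frac1{Kn}\sum_{m>d}\sigma_m+c\,\frac{(d-Cd_*)_+}{\sqrt n}.$$

*(b) If $P$ is tight and $p>8$, then for every sequence $d=d_n$,*
$$\Delta_d\to0\text{ in probability}\quad\Longleftrightarrow\quad\sigma_{d+1}=o(n)\ \text{ and }\ d=o(\sqrt n).$$

The upper and lower bounds often agree up to constants. Under Assumption 2 and sub-exponential tails, they give the following rates.

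- If every layer is of the first or second kind in Proposition 1, then $\Delta_d\asymp\sqrt d\,n^{-1/4}$ for $\log^6n\le d\le n$. This includes the block model with one switching node.
- If $\sigma_m\asymp nm^{-a}$ with $a>1$ and $|v_m(\nu)|=O(n^{-1/2})$, then $d_*\asymp n^{1/(2a)}$ and $\mathrm{tail}_\nu(u)^2=O((u/n)^{1-1/a})$. Hence, for every $d\in[n]$,
$$\Delta_d\asymp d^{-(a-1)/2}+\sqrt d\,n^{-1/4}.$$

### 3.3 Consensus Ranking

Theorem 1 holds in all dimensions on a single event, so it applies to the whole n2v2r ensemble.

**Theorem 3** (Uniform consistency of aggregated n2v2r)**.** *Assume the conditions of Theorem 2(b). Let $\mathcal D$ be a set of dimensions with $\sigma_{1+\min\mathcal D}=o(n)$ and $\max\mathcal D=o(\sqrt n)$. There is a sequence $\varepsilon_n\to0$ such that, with high probability,*
$$\Big|\mathrm{dist}\big(\hat Y_i^{(k)}(d),\hat Y_i^{(k')}(d)\big)-\mathrm{dist}\big(Y_i^{(k)},Y_i^{(k')}\big)\Big|\le\varepsilon_n$$
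*for all $d\in\mathcal D$ and all $i,k,k'$. This holds for Euclidean distance, and for cosine distance at nodes whose latent norms exceed a fixed positive constant. Among such nodes, if the true disparity of $i$ exceeds that of $i'$ by more than $2\varepsilon_n$ in each distance used, the Borda ranking places $i$ above $i'$.*

### 3.4 The Effect of a Single Noisy Node

Below the noise level, some condition on the variances is necessary. Assumption 2 permits any pattern of variances whose ratio stays below $1+\sqrt K$, and no larger constant is possible.

**Theorem 4** (Sharpness of the variance threshold)**.** *For every $\kappa>1+\sqrt K$, there is a model with bounded weights, all means equal to $1$ and all variances in $\{1,\kappa\}$ in which, with high probability,*
$$\big\|\hat Y_1^{(1)}(d)-\hat Y_1^{(2)}(d)\big\|\ge cn^{1/4}\quad\text{for all }d\ge K+2,$$
*although $Y_1^{(1)}=Y_1^{(2)}$.*

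## 4 Discussion

The consistency of UASE does not depend on finding a correct rank, or on the existence of one. For tight models satisfying our assumptions, any dimension works that retains the macroscopic singular values and remains $o(\sqrt n)$. This supports aggregating over a range of moderate dimensions. Theorem 4 identifies a risk in doing so: a node that does not change can receive a diverging disparity because its edges are unusually noisy. The tolerated variance ratio increases with the number of graphs embedded together.

Several questions remain open. We do not settle the boundary case $\kappa=1+\sqrt K$, and Assumption 2 is sufficient without being necessary for each individual variance pattern. We do not claim that the moment exponents or the logarithmic term in (2) are optimal. At the exact rank, Jones and Rubin-Delanchy (2020) obtain a smaller logarithmic factor for binary graphs. Finally, we keep $K$ fixed and assume independent edges, which is only an approximation for networks inferred from shared samples.

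## 5 Methods

### 5.1 Model and Assumptions

We treat the latent positions as fixed. The matrices $A^{(k)}$ are symmetric. The weights $A_{ij}^{(k)}$, for $i\le j$ and $k\in[K]$, are independent with laws $H(Z_i^{(k)},Z_j^{(k)})$, means $P_{ij}^{(k)}$ and variances $s_{ij}^{(k)}$. The laws may depend on $n$. The diagonal of $A^{(k)}$ may instead be set to zero, with $P$ and $s$ unchanged.

"With high probability" means with probability tending to one. Constants $c,C>0$ depend only on $K$ and the assumptions, and $n$ is sufficiently large.

**Assumption 1** (Moments)**.** *For some $p>4$ and $\alpha>0$, every edge law has $p$-th absolute moment at most $\alpha^p$.*

In particular, $|P_{ij}^{(k)}|\le\alpha$ and $s_{ij}^{(k)}\le\alpha^2$. For a column $\nu=(k,j)$, write $s_\nu=(s_{ij}^{(k)})_{i\in[n]}$. Let $|s|_n=n^{-1/2}\|s\|$.

**Assumption 2** (No isolated noisy column)**.** *There are constants $s_0>0$ and $1\le\kappa<1+\sqrt K$ such that all variances are at least $s_0$ and*
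$$\lim_{u\downarrow0}\ \liminf_{n\to\infty}\ \min_{\nu:\,|s_\nu|_n>\kappa s_0}\ \frac1n\sum_{\nu'}\big(u+|s_\nu-s_{\nu'}|_n\big)^{-2}=\infty, \tag{4}$$
*where the minimum over an empty set is infinite.*

We call a column *loud* if $|s_\nu|_n>\kappa s_0$, and *quiet* otherwise. If all variances lie in $[s_0,\kappa s_0]$, there are no loud columns. Condition (4) also holds, with any variance ratio, for block models with communities of size $\Omega(n)$ in each layer. It is adapted from a boundedness criterion of Ajanki et al. (2019), but here it is imposed only on loud columns and never on rows.

We will use one consequence of (4): for each $u>0$, every loud column has at least $c(u)n$ columns with $|s_\nu-s_{\nu'}|_n\le u$. To see this, choose $u'$ for which the normalized sum in (4) exceeds $2K/u^2$. Columns farther than $u$ contribute at most $K/u^2$ in total, and every other column contributes at most $1/(nu'^2)$.

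### 5.2 Notation and Concentration

We condition on the event that all weights are at most $T$ in absolute value. Its probability tends to one. The weights remain independent, and their means and variances move by $o(1/n)$. When Assumption 2 is in force, we rescale so that $s_0=1$, which affects only constants. Put
$$\ell_0=T\log^{1/2}n,\qquad\ell=\ell_0\log n,\qquad L=d_*+\ell^2\log n\le2n.$$

**The dilation.** Let $M$ and $\bar M$ be the symmetric dilations of $A/\sqrt n$ and $P/\sqrt n$, and let $\Xi=M-\bar M$. Index row $j$ of $A$ by $(0,j)$, and group the indices $(0,j),\dots,(K,j)$ into one block. With $E_k=e_0e_k^\top+e_ke_0^\top$, the blocks are
$$M_{ij}=n^{-1/2}\sum_kA_{ij}^{(k)}E_k.$$
The top eigenvalues of $M$ are $\lambda_m=\hat\sigma_m/\sqrt n$, with eigenvectors $\psi_m=(\hat u_m,\hat v_m)/\sqrt2$.

Let $M_{-j}$ be $M$ with block $j$ deleted, padded with zeros when needed. Let $B$ be block column $j$ of $M$ without its diagonal block. Write $B=\bar B+F$, where $\bar B$ comes from $\bar M$ and $F$ from $\Xi$. Then $F$ is independent of $M_{-j}$ and $\|\bar B\|\le C$. Subscripts $0$, $k$ and $J=\{1,\dots,K\}$ select columns or coordinates within a block.

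Define $\mathcal S_j[X]=n^{-1}\sum_{i,k}s_{ij}^{(k)}E_kX_{ii}E_k$. For symmetric $X$, its only non-zero entries are, up to symmetry,
$$\mathcal S_j[X]_{00}=\frac1n\sum_{i,k}s_{ij}^{(k)}(X_{ii})_{kk},\quad\mathcal S_j[X]_{kk}=\frac1n\sum_is_{ij}^{(k)}(X_{ii})_{00},\quad\mathcal S_j[X]_{k0}=\frac1n\sum_is_{ij}^{(k)}(X_{ii})_{k0}.$$
Writing $\|\cdot\|_1$ for the trace norm, we have
$$\|\mathcal S_j[X]\|\le C\min\big(\|X\|_1/n,\ \|X\|_{\rm F}/\sqrt n\big). \tag{5}$$

Fix an eigenbasis of $M_{-j}$ that depends only on $M_{-j}$, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$. A *window* is the projector onto a consecutive run of these eigenvectors.

We use two published inequalities.

- A convex 1-Lipschitz function of independent variables in $[-T,T]$ deviates from its median by more than $u$ with probability at most $4e^{-u^2/(16T^2)}$ (Talagrand, 1996).
- An $n\times n$ matrix with independent centered entries and bounded fourth moments has expected norm $O(\sqrt n)$ (Latała, 2005).

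**Lemma 1.** *With high probability, $\|\Xi\|\le R_0$ for a constant $R_0$, and for all $j$, all windows $\Pi$ and $0\le k\le K$,*
$$\|F^\top\Pi F-\mathcal S_j[\Pi]\|\le C\,\frac{\ell_0\sqrt{\operatorname{rank}\Pi}+\ell_0^2}{n},\qquad\|F^\top\Pi\bar B_k\|\le\frac{C\ell_0}{\sqrt n}\|\Pi\bar B_k\|.$$
*The same holds for the windows of $\Xi_{-j}$.*

*Proof.* For the norm, apply Latała's inequality to the centered triangular parts of each layer. Then apply Talagrand's inequality, noting that $\ell_0=o(\sqrt n)$.

Next condition on $M_{-j}$ and fix $\theta\in\mathbb R^{K+1}$ with $\|\theta\|\le2$. The function $\|\Pi F\theta\|$ is convex and $Cn^{-1/2}$-Lipschitz in the weights at node $j$. Its mean square is $\theta^\top\mathcal S_j[\Pi]\theta+O(1/n)$, which is at most $C\operatorname{rank}\Pi/n$. It is therefore within $C\ell_0/\sqrt n$ of its root mean square with probability at least $1-n^{-4}$. Squaring and polarizing gives the first bound. The second is Hoeffding's inequality. There are $O(n^3)$ pairs $(j,\Pi)$, so a union bound applies. The argument for $\Xi_{-j}$ is identical. □

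Sections 5.2 to 5.5 are deterministic on this event. In particular,
$$\|\Pi F\|_{\rm F}^2\le C(\operatorname{rank}\Pi+\ell_0^2)/n. \tag{6}$$

**Lemma 2.** *Let $X=\Pi(z-M_{-j})^{-1}$, where $z\in\mathbb C$ is at distance at least $1/n$ from the eigenvalues in the window $\Pi$. Then*
$$\|F^\top XF-\mathcal S_j[X]\|\le C\,\frac{\ell\|X\|_{\rm F}+\ell_0^2\|X\|}{n},\qquad\|F^\top X\bar B_k\|\le\frac{C\ell}{\sqrt n}\|X\bar B_k\|.$$
*The same holds for $\Xi_{-j}$.*

*Proof.* Split the real and imaginary parts of $\mu\mapsto1/(z-\mu)$ into positive and negative parts. The superlevel sets of these four functions are intervals. Thus $X$ is a combination of four integrals $\int_0^{\|X\|}\Pi_y\,dy$ of windows $\Pi_y\preceq\Pi$.

Let $y_0$ be the least value of $|z-\mu|^{-1}$ over the eigenvalues in $\Pi$. Then
$$\sqrt{\operatorname{rank}\Pi_y}\le\frac{\|X\|_{\rm F}}{\max(y,y_0)},\qquad\|\Pi_y\bar B_k\|\le\frac{\|X\bar B_k\|}{\max(y,y_0)}.$$
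Since $\|M_{-j}\|\le C\sqrt n$, we have $\|X\|/y_0\le n^2$. Integrating the bounds of Lemma 1 therefore costs a factor $O(\log n)$. □

**The mean matrix.** For any index $\nu$, put $h_\nu=\|\min(1,|\bar M|)e_\nu\|^2$. Columns satisfy $h_\nu\le d_*/n$. The sum of $h_\nu$ over rows equals the sum over columns, which is at most $Kd_*$. Hence $\bar M$ has at most $Kd_*$ eigenvalues above $1$. Set $R=R_0+1+\sqrt K$. By Weyl's inequality and interlacing, $M$ and $M_{-j}$ have at most $Kd_*$ eigenvalues above $R$, and at most $Kd_*$ below $-R$.

For $M'\in\{M,M_{-j}\}$ we have $\|M'-\bar M\|\le C$, so $\|(1+|M'|)^{-1}(1+|\bar M|)\|\le C$. The vector $\bar B_k$ differs from $\bar Me_{(k,j)}$ by $O(n^{-1/2})$. It follows that
$$\|(1+|M'|)^{-1}\bar B_k\|^2\le C\big(h_{(k,j)}+1/n\big). \tag{7}$$
The right side is $O(L/n)$ for $k\in J$. For $k=0$, this is true only on average over $j$.

**Eigenvector equations.** Write $\psi_m=(\theta_m,\psi_m')$, where $\theta_m$ is block $j$. Bessel's inequality gives $\sum_m\|\theta_m\|^2\le K+1$ and $\sum_m\|Z^\top\psi_m'\|^2\le\|Z\|_{\rm F}^2$ for any matrix $Z$. For $\lambda_m\ge1$ and a window avoiding $\lambda_m$,
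$$\Pi\psi_m'=\Pi(\lambda_m-M_{-j})^{-1}B\theta_m,\qquad\theta_{mJ}=\lambda_m^{-1}F_J^\top\psi_m'+r_m,\qquad\sum_{\lambda_m\ge1}\|r_m\|^2\le\frac{CL}n. \tag{8}$$
Here $r_m=\lambda_m^{-1}\big((M_{jj}\theta_m)_J+\bar B_J^\top\psi_m'\big)$. Its bound follows from $\|M_{jj}\|\le CT/\sqrt n$ and from (7) with $M'=M$.

**Schur complements.** Let $G=(z-M)^{-1}$, and let $G_{-j}$ be the resolvent of the minor, padded with zeros. Then $G-G_{-j}$ has rank at most $K+1$, and
$$G_{jj}=(z-Q_j)^{-1},\qquad Q_j=M_{jj}+B^\top G_{-j}B.$$
Put $a_j=(G_{jj})_{00}$, $o_j=(Q_j)_{J0}$ and $\Theta_j=(z-(Q_j)_{JJ})^{-1}$. Block inversion gives
$$\frac1{a_j}=z-(Q_j)_{00}-o_j^\top\Theta_jo_j,\qquad(G_{jj})_{J0}=a_j\Theta_jo_j,\qquad(G_{jj})_{JJ}=\Theta_j+a_j\Theta_jo_jo_j^\top\Theta_j. \tag{9}$$

### 5.3 Eigenvectors Above the Noise Level

This subsection does not use Assumption 2. It is a leave-one-out argument in the spirit of Abbe et al. (2020), with an additional estimate for the interaction between the row and the columns of one node.

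**Lemma 3.** *There is a constant $R_1\ge2R$ such that the spectral projector $\Pi_{\rm hi}$ of $M$ on $[R_1,\infty)$ satisfies $\|\Pi_{\rm hi}\Xi e_\nu\|^2\le CL/n$ for every column $\nu$.*

*Proof.* Let $\lambda\ge R_1$ and $G^0=(\lambda-\Xi)^{-1}$. By Lemma 2 and (5), the matrix $Q_j^0$ in the Schur formula for $G^0$ is bounded and equals $\mathcal S_j[G^0]+O(\ell/\sqrt n)$. The middle identity of (9) then gives
$$\max_j\|\mathcal S_j[G^0]_{J0}\|\le C\lambda^{-2}\Big(\max_j\|\mathcal S_j[G^0]_{J0}\|+\ell/\sqrt n\Big).$$
For large $R_1$, the left side is thus $O(\ell/\sqrt n)$.

Let $\Pi$ be the window of $M_{-j}$ on $[-R,R]$, and let $X=\Pi(\lambda-M_{-j})^{-1}$. Let $\bar M_{\rm lo}$ be the part of $\bar M$ with eigenvalues in $[-1,1]$, so that $\|\bar M_{\rm lo}\|_{\rm F}^2\le2Kd_*$. Both $\Pi M_{-j}-\Xi-\bar M_{\rm lo}$ and $X-(\lambda-\Pi M_{-j})^{-1}$ have bounded norm and rank $O(L)$. The resolvent identity gives $\|X-G^0\|_{\rm F}\le C\sqrt L$. By Lemma 2 and (5),
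$$\|F_J^\top XF_0\|+\|F_J^\top X\bar B\|\le C\sqrt{L/n}.$$
Also $\|F_J^\top XF_J\|\le R_0^2/R$. For $\lambda_m\ge R_1$, the first identity in (8) yields
$$\|F_J^\top\psi_m'\|\le\|F_J^\top(1-\Pi)\psi_m'\|+C\sqrt{L/n}\,\|\theta_m\|+(R_0^2/R)\|\theta_{mJ}\|.$$
Substitute the second identity in (8). For large $R_1$, the resulting multiple of $\|F_J^\top\psi_m'\|$ can be absorbed on the left. We square and sum, using Bessel's inequality and (6), to get
$$\sum_{\lambda_m\ge R_1}\|F_J^\top\psi_m'\|^2\le CL/n.$$
The claim follows because $\langle\psi_m,\Xi e_{(k,j)}\rangle=(F^\top\psi_m'+\Xi_{jj}\theta_m)_k$. □

**Lemma 4.** *Fix a smooth function $\phi$ supported in $[1/8,4]$. For $t\ge8R_1$ and every column $\nu$,*
$$\big\|\big(\phi(M/t)-\phi(\bar M/t)\big)e_\nu\big\|\le C_\phi\,t^{-1}\sqrt{L/n}.$$

*Proof.* Write $e_\nu=w+w'$, where $w$ is the projection on the eigenvalues of $\bar M$ in $[-1,1]$. Then $\|\bar Mw\|^2+\|w'\|^2=h_\nu\le L/n$. Fourier inversion gives $\|\phi(M/t)-\phi(\bar M/t)\|\le C_\phi\|\Xi\|/t$, which handles $w'$.

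For the other part, $\phi(\bar M/t)w=0$ and $\|\phi(M/t)w\|\le C_\phi t^{-1}\|\Pi_{\rm hi}Mw\|$. Now use $Mw=\bar Mw+\Xi e_\nu-\Xi w'$ and Lemma 3. □

### 5.4 The Resolvent Near the Noise Edge

From here on, Assumption 2 holds with $s_0=1$, and we fix $x_0\in(\kappa,1+\sqrt K)$. We follow the resolvent approach to delocalization (Erdős et al., 2009). The mean-square bounds and the use of imaginary parts as positive weights are ideas of Ajanki et al. (2019). We apply them directly to the random resolvent, whose row entries $a_j$ need not be bounded.

For $z=x-\mathrm i\eta$ with $\eta>0$, so that $\operatorname{Im}G\succeq0$, put
$$N=\eta^2\|G\|_{\rm F}^2,\qquad\rho=\frac1n\operatorname{Im}\operatorname{tr}G=\frac N{n\eta},\qquad\Psi=\frac{\ell\sqrt N+L}{n\eta}+\sqrt{\frac Ln}.$$
As $\eta$ increases, $N$ and $\eta\Psi$ increase, while $N/\eta^2$ and $\Psi$ decrease. For $\nu=(k,j)$, define
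$$b_\nu=(G_{jj})_{kk},\qquad\gamma_\nu=\mathcal S_j[G]_{kk},\qquad\beta_\nu=\frac1{z-\gamma_\nu},\qquad\tau_\nu=\mathcal S_j[G]_{k0}.$$
The mean of row $j$ enters through
$$\omega_j=\eta\|G_{-j}\bar B_0\|^2,\qquad\chi_j=\sqrt{L/n}\,\|G_{-j}\bar B_0\|.$$

Suppose $|x|\le R$, $\eta\ge1/n$ and $N\ge L$. Lemma 2, (5) and $\|G-G_{-j}\|_1\le C/\eta$ give
$$F^\top G_{-j}F=\mathcal S_j[G]+O(\Psi). \tag{10}$$
We have $(1+|\mu|)/|z-\mu|\le1+C/|z-\mu|$. Hence (7) gives, for $k\in J$ and any $k'$,
$$\|G_{-j}\bar B_k\|\le C\sqrt{L/n}\,(1+1/\eta),\qquad|\bar B_k^\top G_{-j}\bar B_{k'}|\le C\sqrt{L/n}\,\big(1+\|G_{-j}\bar B_{k'}\|\big).$$
For $k=0$, the first bound holds in mean square over $j$. Expanding $B=\bar B+F$ and using Lemma 2 for the mixed terms, we obtain
$$\begin{aligned}(Q_j)_{JJ}&=\operatorname{diag}_k(\gamma_{(k,j)})+O(\Psi),&(o_j)_k&=\tau_{(k,j)}+O(\Psi+\chi_j),\\(Q_j)_{00}&=\mathcal S_j[G]_{00}+\bar B_0^\top G_{-j}\bar B_0+O(\Psi+\chi_j),\quad&\tfrac1n\textstyle\sum_j\chi_j^2&\le C\Psi^2.\end{aligned} \tag{11}$$
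Estimates (10) and (11) do not use Assumption 2.

Given $\epsilon>0$, call $z$ *admissible* if $x_0\le x\le R$, $\eta\ge1/n$ and $N\ge L/\epsilon^2$.

**Lemma 5.** *There are constants $\eta_*\ge R$, $\Lambda$ and $C$ such that the following holds for every sufficiently small $\epsilon$. At every admissible $z$, $\max_\nu|\tau_\nu|\le C\Psi$. If also $\eta\le\eta_*$, then $\Psi\le C\epsilon\rho$ and*
$$\rho\le\Lambda,\quad|\beta_\nu|\le\Lambda,\quad|b_\nu-\beta_\nu|\le C\epsilon\rho,\quad|a_j|\le\frac C{\rho+\omega_j},\quad\frac1n\sum_j|a_j|^2\le1+C\epsilon.$$

*Proof.* **Large $\eta$.** The quantities $|a_j|$, $\|\Theta_j\|$ and $|\beta_\nu|$ are always at most $1/\eta$. By (9) and (11),
$$\max_\nu|\tau_\nu|\le C\eta^{-2}\big(\max_\nu|\tau_\nu|+\Psi\big).$$
This proves the first claim for $\eta\ge\eta_*$, if $\eta_*$ is large.

**Comparison of imaginary parts.** Let $\eta\le\eta_*$, and put $\rho_a=n^{-1}\sum_j\operatorname{Im}a_j$ and $\rho_b=n^{-1}\sum_\nu\operatorname{Im}b_\nu$. Because $M$ is a dilation,
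$$\sum_\nu b_\nu-\sum_ja_j=(K-1)n/z. \tag{12}$$
Admissibility forces $L\le\epsilon^2(K+1)n$, so at least half of $\lambda_1,\dots,\lambda_n$ lie in $[0,R]$. Thus $\rho_a\ge c\eta$, and (12) gives $\rho_a\le\rho_b\le C_1\rho_a$ for a constant $C_1$. Moreover $\rho^2\ge cN/n$. It follows that
$$\Psi\le C\epsilon\rho,\qquad\chi_j\le\epsilon\sqrt{\rho\omega_j}.$$
Define
$$q_\nu=\operatorname{Im}\gamma_\nu,\qquad\pi_{jk}=\frac1n\sum_is_{ij}^{(k)}\operatorname{Im}b_{(k,i)},\qquad\pi_j=\sum_k\pi_{jk}=\operatorname{Im}\mathcal S_j[G]_{00}.$$
Then $q_\nu\ge\rho_a$ and $\pi_j\ge\rho_b$, and both are comparable to $\rho$.

**The continuity hypothesis.** Choose $u$ so that the normalized sum in (4) exceeds $8C_1$ for all loud columns and all large $n$. Put
$$\Lambda=\max\{K+2,\ 2/(x_0-\kappa),\ 1/(2u)\}.$$
Suppose that at $z$
$$\rho\le2\Lambda,\qquad\max_\nu|\beta_\nu|\le2\Lambda,\qquad\max_\nu|\tau_\nu|\le\sqrt\epsilon\,\rho. \tag{13}$$
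We show that (13) implies all the conclusions. For small $\epsilon$, these conclusions imply (13) with strict inequalities. Since (13) holds at $\eta=\eta_*$ and the admissible $\eta$ form an interval, continuity in $\eta$ then completes the proof.

**Rows.** By (11) and (13), $\Theta_j=\operatorname{diag}_k(\beta_{(k,j)})+O(\Psi)$ and $\|o_j\|^2\le C\epsilon\rho(\rho+\omega_j)$. Taking imaginary parts in the first identity of (9) gives
$$\operatorname{Im}a_j\ge(1-C\epsilon)|a_j|^2(\pi_j+\omega_j). \tag{14}$$
Hence $|a_j|\le C/(\rho+\omega_j)$, and the last identity of (9) gives $b_\nu=\beta_\nu+O(\epsilon\rho)$. Averaging (14) and using $\pi_j\ge\rho_a$ gives $n^{-1}\sum_j|a_j|^2\le1+C\epsilon$. By (12), $\rho\le2\rho_a+(K-1)/2\le\Lambda$. By Cauchy–Schwarz,
$$|\gamma_\nu|\le(1+C\epsilon)|s_\nu|_n,\qquad|\gamma_\nu-\gamma_{\nu'}|\le2|s_\nu-s_{\nu'}|_n. \tag{15}$$

**Columns.** By (15), $|\beta_\nu|\ge c$. Since $\operatorname{Im}\beta_\nu=|\beta_\nu|^2(\eta+q_\nu)$, we get
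$$\operatorname{Im}b_\nu\ge(1-C\epsilon)|\beta_\nu|^2q_\nu\ge c\rho. \tag{16}$$
Summing gives $n^{-1}\sum_\nu|\beta_\nu|^2\le2C_1$.

For a quiet column, (15) gives $\operatorname{Re}(z-\gamma_\nu)\ge(x_0-\kappa)/2$. If a loud column had $|z-\gamma_\nu|\le2u$, then (15) would give
$$|\beta_{\nu'}|\ge\tfrac12\big(u+|s_\nu-s_{\nu'}|_n\big)^{-1}\quad\text{for all }\nu',$$
contradicting the choice of $u$. Thus $|\beta_\nu|\le\Lambda$ in both cases.

**Interaction of rows and columns.** By (9), (11) and the mean-square bounds on $a_i$ and $\chi_i$,
$$\tau_{(k,j)}=\frac1n\sum_is_{ij}^{(k)}a_i\beta_{(k,i)}\tau_{(k,i)}+O(\Psi).$$
Let $\tau_*=\max_{k,j}|\tau_{(k,j)}|/\sqrt{\pi_jq_{(k,j)}}$. By (14) and (16),
$$|a_i\beta_{(k,i)}\tau_{(k,i)}|\le(1+C\epsilon)\,\tau_*\sqrt{\operatorname{Im}a_i\,\operatorname{Im}b_{(k,i)}}.$$
Cauchy–Schwarz then gives $|\tau_{(k,j)}|\le(1+C\epsilon)\tau_*\sqrt{\pi_{jk}q_{(k,j)}}+C\Psi$.

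By (16), every $\pi_{jk'}$ is at least $c\rho$. Since $K\ge2$, this implies $\pi_{jk}\le(1-c)\pi_j$. For small $\epsilon$ we conclude that $\tau_*\le(1-c)\tau_*+C\Psi/\rho$, so $\max_\nu|\tau_\nu|\le C\Psi$. □

The constant $1+\sqrt K$ enters through the next lemma.

**Lemma 6.** *There is $c_1>0$ such that, if $L\le c_1n$, at least $c_1n$ eigenvalues of $M$ exceed $x_0$.*

*Proof.* Fix $x\in(x_0,1+\sqrt K)$ and a small constant $\eta$, and take $\epsilon=\eta$. Since $N\ge cn\eta^2$, the point $z=x-\mathrm i\eta$ is admissible when $L\le c\eta^4n$.

Suppose that at most $\eta^2n$ eigenvalues exceed $x_0$. Let $G^+=\mathbf 1(M\le x_0)(x-M)^{-1}$. Then $0\preceq G^+\preceq C$ and $\|G-G^+\|_1\le C\eta n$. Denote the diagonal entries of $G^+$ by $a_i^+$ and $b_\nu^+$, and their averages by $\bar a$ and $\bar b$. Put
$$w=\frac1{Kn^2}\sum_{i,j,k}s_{ij}^{(k)}a_i^+b_{(k,j)}^+\ \ge\ \bar a\bar b.$$
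Lemma 5 gives $b_\nu(z-\gamma_\nu)=1+O(\eta)$. Averaging yields $x\bar b=1+w+O(\eta)$, and then (12) yields $x\bar a=1+Kw+O(\eta)$. Therefore
$$x^2w\ge x^2\bar a\bar b\ge(1-C\eta)(1+w)(1+Kw)\ge(1-C\eta)(1+\sqrt K)^2w.$$
The middle inequality shows that $w>0$. For small $\eta$, this contradicts $x<1+\sqrt K$. □

### 5.5 Delocalization of the Right Singular Vectors

The next proposition is the main estimate. As in the edge analysis of Tao and Vu (2010), we use the eigenvector equation of a minor. We treat all $d$ eigenvectors together, so that no logarithm multiplies $d$.

**Proposition 2.** *Under Assumptions 1 and 2, on the event of Lemma 1, every column $\nu$ and every $d\in[n]$ satisfy*
$$\sum_{m\le d}\hat v_m(\nu)^2\le C\,\frac{d+L}n.$$

*Proof.* Let $\delta$ be a small constant, and use Lemma 5 with $\epsilon=\delta$. Constants without a subscript $\delta$ do not depend on it. The sum increases with $d$ and is at most $1$, so we may assume
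$$L/\delta^4\le d\le c_\delta n,$$
with $c_\delta$ as small as needed. Then $\lambda_d\le R$. By Lemma 6, $\lambda_m\ge x_0$ for $m\le3C_\delta d$, where $C_\delta$ is the constant of Step 1.

**Step 1: a gap.** There is an integer $D\in[2d,C_\delta d]$ with
$$g:=\lambda_d-\lambda_D\ge\frac D{\delta n}. \tag{17}$$
Suppose not, and take $z=\lambda_d-\mathrm i\eta$ with $\eta=2d/(\delta n)$. Then $N\ge d/2$, so $z$ is admissible and $|n^{-1}\operatorname{tr}G|\le C$.

Consider $(\operatorname{Re}+\operatorname{Im})\operatorname{tr}G$. Each $\lambda_D$ in the stated range, with $y=\lambda_d-\lambda_D$, contributes
$$\frac{y+\eta}{y^2+\eta^2}\ge\frac1{y+\eta}\ge\frac{\delta n}{2D}.$$
Each of the top $d$ eigenvalues contributes at least $-1/\eta$, and all others contribute non-negatively. Hence $C\ge\frac\delta2(\log(C_\delta/2)-1)$, which is false for large $C_\delta$.

Now fix $j$. Let $\Pi$ be the window of $M_{-j}$ with indices greater than $2D$. For $m\le d$, put
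$$x=\mu_{2D},\qquad t_m=\lambda_m-x,\qquad X_m=\Pi(\lambda_m-M_{-j})^{-1}.$$
By interlacing, $x_0\le x\le\lambda_{2D}$ and $t_m\ge g$. Equation (8) becomes
$$\theta_{mJ}=r_m+\lambda_m^{-1}\Big(F_J^\top(1-\Pi)\psi_m'+F_J^\top X_mB_J\,\theta_{mJ}+F_J^\top X_mB_0\,\theta_{m0}\Big). \tag{18}$$

**Step 2: the coefficient of $\theta_{mJ}$ is a contraction.** Take $z=\lambda_d-\mathrm i\eta$ with $\eta=\sqrt\delta\,g\le1$. Then $N\ge\delta d/2$, so $z$ is admissible. Also $D/(n\eta)\le\sqrt\delta$. We claim that
$$\operatorname{Re}(z-\gamma_\nu)\ge c\quad\text{for every column }\nu. \tag{19}$$
For quiet columns this follows from (15).

At most $2D$ eigenvalues of $M$ lie outside $[-R,\lambda_D]$. Call a column $\nu$ *good* if the squared norm of $e_\nu$ on their eigenvectors is at most $\delta^{1/4}\eta$. At most $2\delta^{1/4}n$ columns fail to be good. Since $\operatorname{Re}(z-\mu)^{-1}\ge1/(4R)$ on $[-R,\lambda_D]$, a good column has $\operatorname{Re}b_\nu\ge1/(8R)$ for small $\delta$. By Lemma 5 it satisfies
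$$\operatorname{Re}(z-\gamma_\nu)=\frac{\operatorname{Re}\beta_\nu}{|\beta_\nu|^2}\ge\frac1{16R\Lambda^2}=:4u.$$
A loud column has at least $c(u)n$ columns within distance $u$ in variance profile. For small $\delta$, one of them is good, and (15) gives (19).

For eigenvalues $\mu$ in $\Pi$, we have $0<(\lambda_m-\mu)^{-1}\le(1+\delta)\operatorname{Re}(z-\mu)^{-1}$. By (6), the window $1-\Pi$ contributes $O(D/(n\eta))$ to $F^\top G_{-j}F$. Thus (10) and (19) give
$$0\preceq F_J^\top X_mF_J\preceq(\lambda_d-c+C\sqrt\delta)I.$$
Lemma 2 and (7) give $\|F_J^\top X_m\bar B_J\|\le CL/(ng)\le C\delta$. Since $\lambda_d\le\min(R,\lambda_m)$, for small $\delta$ we obtain
$$\lambda_m^{-1}\|F_J^\top X_mB_J\|\le1-c. \tag{20}$$

**Step 3: the coefficient of $\theta_{m0}$.** We now evaluate resolvents on the line $x-\mathrm i\eta$. Define the decreasing function
$$\Gamma(\eta)=\frac{\rho+\omega_j}\eta=\frac1n\|G\|_{\rm F}^2+\|G_{-j}\bar B_0\|^2.$$
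We claim that
$$\|F_J^\top X_mB_0\|\le C\Big(\frac D{nt_m}+\sqrt{\frac Ln}+\ell\sqrt{\frac{\Gamma(t_m)}n}\Big). \tag{21}$$
For the part $\bar B_0$ of $B_0$, this follows from Lemma 2, because $\|X_m\bar B_0\|\le\|G_{-j}(x-\mathrm it_m)\bar B_0\|$.

For the part $F_0$, fix $k\in J$ and set
$$f(\zeta)=F_k^\top\Pi(x+\zeta-M_{-j})^{-1}F_0,\qquad\Phi(\eta)=\Psi+\frac D{n\eta}.$$
At $\eta=t_d$ we have $N\ge D/2$, since $\lambda_d,\dots,\lambda_{2D}$ lie in $[x,x+t_d]$. The point $\eta=1/n$ is not admissible, since otherwise $N=\rho\le\Lambda$. Hence $N=L/\delta^2$ at some $\eta_0\in(1/n,t_d]$.

For $\eta\ge\eta_0$, (6), (10) and Lemma 5 give $|f(\pm\mathrm i\eta)|\le C\Phi(\eta)$. For $\eta<\eta_0$ and real $y$,
$$\eta\,\Big|\frac1{y-\mathrm i\eta}-\frac1{y-\mathrm i\eta_0}\Big|\le\frac{\eta_0^2}{y^2+\eta_0^2}.$$
Consequently,
$$\eta|f(\pm\mathrm i\eta)|\le\eta_0|f(-\mathrm i\eta_0)|+\eta_0^2\|G_{-j}(x-\mathrm i\eta_0)F\|_{\rm F}^2\le C\eta_0\Phi(\eta_0).$$
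In the last step, (10) bounds the second term by $C\eta_0\rho=CL/(\delta^2n)\le CD/n$.

The function $\Phi$ decreases and $\eta\Phi$ increases. Therefore $|f(\pm\mathrm i\eta)|\le C\Phi(t_m)\max(1,t_m/\eta)$ for all $\eta>0$. The rational function $\zeta f(\zeta)/(t_m+\zeta)$ has no poles in $\operatorname{Re}\zeta\ge0$, vanishes at infinity, and is $O(\Phi(t_m))$ on the imaginary axis. The maximum principle gives $|f(t_m)|\le C\Phi(t_m)$, which proves (21).

**Step 4: the row coordinates.** The coordinates $\theta_{m0}$ need not be small, but they satisfy two weighted bounds. For $t_d\le t\le\eta_*$, Lemma 5 gives
$$\sum_{m:\,t\le t_m<2t}\theta_{m0}^2\le5t\operatorname{Im}a_j(x-\mathrm it)\le\frac C{\Gamma(t)}.$$
There are $O(\log n)$ dyadic scales in this range, and $\Gamma\le C$ beyond $\eta_*$. Hence
$$\sum_{m\le d}\theta_{m0}^2\,\Gamma(t_m)\le C\log n. \tag{22}$$

For the second bound, let $\Pi'$ be the window with indices $D+1,\dots,2D$. Its eigenvalues lie in $[x_0,R]$, and each of its eigenvectors has half of its squared norm on column indices. Thus $\mathcal S_j[\Pi']_{00}\ge D/(2n)$. Lemma 1 and (7) give
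$$\|\Pi'B_0\|^2\ge\|\Pi'F_0\|^2-\frac{C\ell_0^2}n\ge\frac D{4n},\qquad\|\Pi'B_J\|\le C\sqrt{\frac Dn}.$$
Apply the first identity in (8) to $\Pi'$, and take the inner product with $\xi=\Pi'B_0/\|\Pi'B_0\|$. The eigenvalues in $\Pi'$ satisfy $g\le\lambda_m-\mu\le t_m$, so
$$\frac{\|\Pi'B_0\|}{t_m}|\theta_{m0}|\le|\langle\xi,\psi_m'\rangle|+\frac{\|\Pi'B_J\|}g\|\theta_{mJ}\|.$$
With (17), this gives
$$\frac D{nt_m}|\theta_{m0}|\le2\sqrt{\frac Dn}\,|\langle\xi,\psi_m'\rangle|+C\delta\|\theta_{mJ}\|. \tag{23}$$

**Step 5: summation.** Insert (20), (21) and (23) in (18), and fix $\delta$ small enough to absorb $C\delta\|\theta_{mJ}\|$. Then
$$c\|\theta_{mJ}\|\le\|r_m\|+\|F_J^\top(1-\Pi)\psi_m'\|+\sqrt{\frac Dn}\,|\langle\xi,\psi_m'\rangle|+\Big(\sqrt{\frac Ln}+\ell\sqrt{\frac{\Gamma(t_m)}n}\Big)|\theta_{m0}|.$$
Square and sum over $m\le d$, using (6), (8), (22) and Bessel's inequality. This gives
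$$\sum_{m\le d}\|\theta_{mJ}\|^2\le C\,\frac{D+L+\ell^2\log n}n\le C_\delta\frac dn.$$
Since $\hat v_m(k,j)=\sqrt2\,\theta_{mk}$, the proposition follows. □

### 5.6 Proofs of the Main Results

**Proof of Theorem 1.** The vector $\hat U(\hat Y_\nu(d)-Y_\nu W)^\top$ is $2n^{1/4}$ times the restriction to row indices of
$$\Big(\sum_{m\le d}\sqrt{\lambda_m}\,\psi_m\psi_m^\top-\bar M_+^{1/2}\Big)e_\nu, \tag{24}$$
where $\bar M_+$ is the positive part of $\bar M$. Put $\bar\lambda_m=\sigma_m/\sqrt n$ and
$$t=\max(\bar\lambda_{d+1}+8R_1,\ \bar\lambda_d/8).$$

Fix a smooth $\phi_0:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1]$ and equals $1$ on $[2,\infty)$. Let $\phi(y)=\sqrt y\,(\phi_0(y)-\phi_0(y/2))$, and define
$$f(\lambda)=\sqrt\lambda\,\phi_0(\lambda/t)=\sum_{i\ge0}(2^it)^{1/2}\phi\big(\lambda/(2^it)\big).$$
Summing Lemma 4 over $i$ gives $\|(f(M)-f(\bar M))e_\nu\|\le C\sqrt{L/(nt)}$. Since $\lambda_{d+1}\le t$, the matrix $f(M)$ involves only the top $d$ eigenvectors. The norm of (24) is therefore at most
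$$C\sqrt{\frac L{nt}}+n^{-1/4}\,\mathrm{tail}_\nu(2t\sqrt n)+\Big(2t\sum_{m\le d,\ \lambda_m\le2t}\psi_m(\nu)^2\Big)^{1/2}. \tag{25}$$

Suppose first that $\bar\lambda_d\ge8R_1$. Then $\lambda_d\ge\bar\lambda_d/2\ge t/4$. Apply Lemma 4 to a function with values in $[0,1]$ that equals $1$ on $[1/4,2]$. This bounds the last term of (25) by
$$Cn^{-1/4}\,\mathrm{tail}_\nu(4t\sqrt n)+C\sqrt{L/(nt)}.$$
Assumption 2 is not used in this case.

If instead $\bar\lambda_d<8R_1$, then $8R_1\le t\le16R_1$. Proposition 2 bounds the last term of (25) by $C\sqrt{(d+L)/(nt)}$.

Finally, $t\sqrt n\ge c(\sigma_d+\sqrt n)$. With $C_0=32R_1$, we also have
$$\mathrm{tail}_\nu(4t\sqrt n)\le\mathrm{tail}_\nu(4\sigma_{d+1}+C_0\sqrt n),$$
because when $t=\bar\lambda_d/8$ the left side involves only indices $m>d$. Multiplying by $2n^{1/4}$ gives (2). □

**Proof of Proposition 1.** Let $P_\nu$ be column $\nu=(k,j)$ of $P$, and let $g_u(y)=u/(y+u\sqrt y)$. Then
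$$\sum_m\frac{u\sigma_m}{u+\sigma_m}v_m(\nu)^2=\lim_{\iota\downarrow0}P_\nu^\top g_u(PP^\top+\iota)P_\nu.$$
The square root is operator monotone, so $g_u$ is operator monotone decreasing. Since $PP^\top\succeq(P^{(k)})^2$, the expression can only increase when $P$ is replaced by $P^{(k)}$. The first claim follows because $u\sigma/(u+\sigma)$ lies between $\frac12\min(\sigma,u)$ and $\min(\sigma,u)$.

For the first two kinds of layer, the projector onto the row space of $P^{(k)}$ has diagonal entries $O(1/n)$. For the first kind this follows from $\|P_\nu\|^2\le\alpha^2n$. For the second, vectors in the row space are constant on communities. In both cases $\mathcal M_{P^{(k)}}(u)=O(u/n)$.

For the third kind, write the kernel as an inner product of continuous feature maps, and fix $\varepsilon>0$. By compactness and the law of large numbers, each node $j$ eventually has at least $c(\varepsilon)n$ nodes within feature distance $\varepsilon$. Let $w$ be the uniform probability vector on these nodes. Then
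$$\|\min(P^{(k)},u)^{1/2}e_j\|\le\|(P^{(k)})^{1/2}(e_j-w)\|+\sqrt u\,\|w\|\le\varepsilon+\sqrt{u/(c(\varepsilon)n)}.$$
This proves (3). □

**Proof of Theorem 2.** By Mirsky's inequality for singular values, every $W\in\mathbb O(n)$ satisfies
$$\|\hat Y(d)-YW\|_{\rm F}^2\ge\sum_{m\le d}\big(\sqrt{\hat\sigma_m}-\sqrt{\sigma_m}\big)^2+\sum_{m>d}\sigma_m.$$
If $d_*=o(n)$, then $L=o(n)$ and Lemma 6 applies. For $Kd_*<m\le\min(d,c_1n)$, we have $\sigma_m\le\sqrt n$ and $\hat\sigma_m\ge x_0\sqrt n$, where $x_0>1$. There are at least $c(d-Kd_*)_+$ such indices, and each contributes at least $c\sqrt n$. Dividing by $Kn$ proves (a).

For (b), the definitions give $\mathrm{tail}_\nu(u)^2\le\mathcal M_P(u)$ and $d_*\le\sqrt n\,\mathcal M_P(\sqrt n)=o(\sqrt n)$. For $p>8$, we also have $T^2\log^4n=o(\sqrt n)$. Sufficiency now follows from Theorem 1, and necessity from (a). □

**Proof of Theorem 3.** By the preceding estimates, the right side of (2) tends to zero uniformly over $\nu$ and $d\in\mathcal D$. Both distances are unchanged by zero padding and by orthogonal maps. Euclidean distance is Lipschitz, and cosine distance is Lipschitz on vectors whose norms are bounded below. This gives the uniform bound. Under the stated margin, $i$ precedes $i'$ in every individual ranking, so it has the better mean rank. □

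**Proof of Theorem 4.** Let $A_{ij}^{(k)}=1\pm\sqrt{s_{ij}}$ with independent fair signs. Take $s_{ij}=\kappa$ if $1\in\{i,j\}$, and $s_{ij}=1$ otherwise. Here $h_\nu=O(1/n)$ for rows as well as columns. For fixed $z=-\mathrm i\eta$, (7) and (11) therefore give $Q_j=\mathcal S_j[G]+o(1)$ uniformly in $j$.

Let $a(z),b(z)\sim1/z$ solve the Marchenko–Pastur equations
$$1/a=z-Kb,\qquad1/b=z-a.$$
They are Stieltjes transforms of probability measures on $[-1-\sqrt K,1+\sqrt K]$. Eliminating $b$ gives $za^2-(z^2-K+1)a+z=0$, so $a(1+\sqrt K)=1$.

Put $S_*=\operatorname{diag}(Kb,a,\dots,a)$ and $G_*=(z-S_*)^{-1}$. The identity $G_{jj}-G_*=G_{jj}(Q_j-S_*)G_*$ gives
$$\max_{j\ge2}\|G_{jj}-G_*\|\le C\eta^{-2}\max_{j\ge2}\|G_{jj}-G_*\|+o(1).$$
For large $\eta$ this maximum tends to zero, and hence $Q_1\to\kappa S_*$. For $e=(e_{(1,1)}-e_{(2,1)})/\sqrt2$, we get
$$e^\top Ge\to\frac1{z-\kappa a(z)}.$$
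The spectral measure of $e$ thus converges weakly, in probability, to the measure with this Stieltjes transform. The function $z-\kappa a(z)$ increases on $(1+\sqrt K,\infty)$ and is negative near the left endpoint. The limit measure therefore has an atom at some $z_*>1+\sqrt K$.

Anderson (2013, Corollary 1) proves that the norm of a polynomial in independent normalized Wigner matrices with finite fourth moments converges almost surely to the norm of that polynomial in free semicircular variables. For the sum of $K$ squares the limit is $(1+\sqrt K)^2$, so $\|\Xi_{-1}\|\to1+\sqrt K$.

The matrix $\bar M_{-1}$ has one positive eigenvalue. Weyl's inequality and interlacing give $\lambda_{K+3}\le1+\sqrt K+o(1)$, so the mass near $z_*$ is carried by the top $K+2$ eigenvectors. With high probability, for all $d\ge K+2$,
$$\big\|\hat Y_1^{(1)}(d)-\hat Y_1^{(2)}(d)\big\|^2=4\sqrt n\sum_{m\le d}\lambda_m\langle\psi_m,e\rangle^2\ge c\sqrt n.\qquad\square$$

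## References

E. Abbe, J. Fan, K. Wang, and Y. Zhong. 2020. Entrywise eigenvector analysis of random matrices with low expected rank. *Ann. Statist.* 48.

O. Ajanki, L. Erdős, and T. Krüger. 2017. Universality for general Wigner-type matrices. *Probab. Theory Related Fields* 169.

O. Ajanki, L. Erdős, and T. Krüger. 2019. Quadratic vector equations on complex upper half-plane. *Mem. Amer. Math. Soc.* 261.

A. El Alaoui and M. W. Mahoney. 2015. Fast randomized kernel ridge regression with statistical guarantees. *NeurIPS* 28.

J. Alt, L. Erdős, and T. Krüger. 2017. Local law for random Gram matrices. *Electron. J. Probab.* 22.

G. W. Anderson. 2013. Convergence of the largest singular value of a polynomial in independent Wigner matrices. *Ann. Probab.* 41, 2103–2181.

F. Bach. 2013. Sharp analysis of low-rank kernel matrix approximations. *COLT*.

C. Cai, G. Li, Y. Chi, H. V. Poor, and Y. Chen. 2021. Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees. *Ann. Statist.* 49.

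L. Erdős, B. Schlein, and H.-T. Yau. 2009. Local semicircle law and complete delocalization for Wigner random matrices. *Comm. Math. Phys.* 287.

I. Gallagher, A. Jones, A. Bertiger, C. E. Priebe, and P. Rubin-Delanchy. 2023. Spectral embedding of weighted graphs. *J. Amer. Statist. Assoc.*

I. Gallagher, A. Jones, and P. Rubin-Delanchy. 2021. Spectral embedding for dynamic networks with stability guarantees. *NeurIPS* 34.

A. Jones and P. Rubin-Delanchy. 2020. The multilayer random dot product graph. arXiv:2007.10455.

R. Latała. 2005. Some estimates of norms of random matrices. *Proc. Amer. Math. Soc.* 133.

F. Liu, K. Wang, and W. Wang. 2026. Geometric bias in eigenspace perturbation under random heterogeneous noise. arXiv:2606.11263.

P. Mandros, I. Gallagher, V. Fanfani, C. Chen, J. Fischer, A. Ismail, L. Hsu, E. Saha, D. K. DeConti, and J. Quackenbush. Large scale and stable graph differential analysis via multi-layer node embeddings and ranking. Preprint.

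R. Taing and K. Levin. 2026. On the effect of misspecifying the embedding dimension in low-rank network models. *ICML*. arXiv:2601.06014.

M. Talagrand. 1996. A new look at independence. *Ann. Probab.* 24.

M. Tang and J. Cape. 2025. Eigenvector fluctuations and limit results for random graphs with infinite rank kernels. Preprint.

T. Tao and V. Vu. 2010. Random matrices: universality of local eigenvalue statistics up to the edge. *Comm. Math. Phys.* 298.
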